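# Fair, Constant-Approximate Ultrametric Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a dendrogram to pairwise dissimilarities is one of the oldest formulations of hierarchical clustering. Cohen-Addad et al. [2021] approximated its total error within a constant factor, but no such guarantee has been available when every cluster must represent the protected groups. Even on a single level, the best ratio for $\lambda$ groups in exact proportion is $O(\lambda^{3.81})$ [Chakraborty et al., 2026], and the algorithms for general representation bounds violate those bounds. We give a constant-factor approximation with no violation, on any number of levels. It covers exact proportions over any number of groups, and arbitrary bounds over a constant number of groups. More generally, we make any $\ell_p$ fitting algorithm fair while losing a factor that depends only on $p$. With both arbitrary bounds and arbitrarily many groups, we show that the problem is NP-hard to approximate within a polynomial factor.

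## 1 Introduction

A hierarchical clustering describes a dataset at every resolution at once. When its merges carry heights, it also summarizes distances: two points are as far apart as the height at which they first share a cluster. Distances of this form are called *ultrametrics*. Finding the ultrametric closest to a given dissimilarity matrix has been studied since at least Hartigan [1967]. Farach et al. [1995] solved the problem exactly for maximum error, and Ailon and Charikar [2011] gave polylogarithmic approximations in every $\ell_p$ norm. Cohen-Addad et al. [2021] reached a constant factor for total error by way of *hierarchical correlation clustering*, and An et al. [2025] lowered the constant to $25.7846$.

A faithful summary of the data also reproduces any segregation in it. Suppose a hospital arranges its patients in a dendrogram, and different studies cut the dendrogram at different heights to form their cohorts. If the recorded features correlate with a protected attribute, some cohorts may leave out a group entirely. The heights are not known in advance, so every level must be representative. The heights should also still say how similar the patients are.

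Chierichetti et al. [2017] introduced this kind of group fairness for flat clustering. Ahmadian et al. [2020b] and Knittel et al. [2023] carried it to hierarchies, for objectives that score the shape of the tree and involve no heights. Maity and Das [2026] study ultrametrics under individual fairness, which is a different constraint. We know of no approximation guarantee for fitting a group-fair ultrametric.

The difficulty is already visible on one level, where the problem is fair correlation clustering. For $\lambda$ groups in exact proportion, the first ratios were quadratic in $\lambda$ and depended on the group sizes [Ahmadian et al., 2020a; Ahmadi et al., 2020]. Chakraborty et al. [2025] obtained a constant for two groups by moving a given clustering to a nearly closest fair one. Chakraborty et al. [2026] extended this to $O(\lambda^{3.81})$, and Chatterjee [2026, Section 7.1] asks for a ratio independent of $\lambda$. For general upper bounds on each group's share, Ahmadian and Negahbani [2023] give an algorithm that violates the bounds, and they suspect that a low ratio requires this. We answer both questions in the more general hierarchical setting.

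### 1.1 Our Contributions

Our algorithm takes any dendrogram and finds a nearly closest fair one. It can therefore run after any *vanilla* (unconstrained) method.

**Theorem 1 (High-Level).** *Suppose fairness means exact proportions over any number of groups, or arbitrary upper and lower bounds over a constant number of groups. For each fixed $p$, a $\gamma$-approximate vanilla ultrametric in $\ell_p$ can be turned in polynomial time into a fair ultrametric within $O(\gamma)$ of the best fair one. For total error and for hierarchical correlation clustering, the ratio is $4\gamma+3$.*

Published vanilla algorithms give the following ratios. None depends on the number of groups, the number of levels or the bounds.

| Objective | Vanilla ratio $\gamma$ | Our fair ratio |
|---|---|---|
| $\ell_1$; hierarchical correlation clustering | $25.7846$ [An et al., 2025] | $107$ |
| $\ell_0$ | $5$ [Charikar and Gao, 2024] | $O(1)$ |
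| $\ell_\infty$ | $1$ [Farach et al., 1995] | $O(1)$ |
| $\ell_p$, $1<p<\infty$ | $O((\log n\log\log n)^{1/p})$ [Ailon and Charikar, 2011] | $O(p^2\gamma)$ |

The two settings cannot be merged. With arbitrary upper bounds on arbitrarily many groups, even one level is NP-hard to approximate within $n^{1/5-\epsilon}$ (Theorem 3). The suspicion of Ahmadian and Negahbani is thus correct for many groups, while for few groups a constant ratio needs no violation.

Repairing each level separately does not give nested clusters. We instead keep the input tree and all its heights, and move each point once, to a node of that tree. Some move of this kind is nearly optimal on all levels simultaneously, and we find one by dynamic programming.

Several ingredients have precedents. Reducing to a closest fair solution follows Chakraborty et al. [2025]. Dynamic programming over group counts on a tree was used for fair $k$-median by Dai et al. [2022]; see also Backurs et al. [2019] and Vakilian [2026]. Comparing points through their matrix rows comes from Ahmadian et al. [2020a], whose reduction loses a factor proportional to the size of its fair building blocks. Ours has no such loss.

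## 2 Preliminaries

### 2.1 The Vanilla Problem

Let $V$ be a set of $n\ge2$ points. An *ultrametric* is a nonnegative function $d$ on unordered pairs of distinct points with $d(u,w)\le\max(d(u,v),d(v,w))$. Its *clusters at level* $t\ge0$ are the classes of the relation "$u=v$ or $d(u,v)\le t$." We write $\|\cdot\|_0$ for the number of nonzero entries.

**Definition 1.** Given dissimilarities $D$ on the pairs and $p\in\{0\}\cup[1,\infty]$, **ultrametric fitting** asks for an ultrametric $d$ minimizing $\|D-d\|_p$.

**Definition 2 (Cohen-Addad et al. [2021]).** Given edge sets $E_1,\dots,E_L$ on $V$ and weights $\delta_i>0$, **hierarchical correlation clustering** asks for partitions $P_1,\dots,P_L$, each refining the next, that minimize $\sum_i\delta_i|E_i\triangle E(P_i)|$. Here $E(P_i)$ is the set of pairs that share a part of $P_i$.

We identify such partitions with the ultrametric $d(u,v)=\sum_{i:\{u,v\}\notin E(P_i)}\delta_i$. For any two ultrametrics,

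$$\|d-d'\|_1=\int_0^\infty\#\{\text{pairs joined at level }t\text{ by exactly one of }d,d'\}\,dt.\tag{1}$$

Our algorithm receives an ultrametric $d$. We represent it by a rooted binary tree $T$ with leaves $V$ and heights $h$ that do not decrease toward the root, so that $d(u,v)=h(u\vee v)$. Here $\vee$ denotes the lowest common ancestor. Each leaf gets the height of its parent, so $h(u)=\min_{v\ne u}d(u,v)$.

An edge $e$ has length $w_e\ge0$, the difference between the heights of its ends. A node is *below* $e$ if it lies in the subtree rooted at the lower end of $e$. We write $C_e$ for the set of leaves below $e$, and $[x,z]$ for the path between nodes $x$ and $z$.

### 2.2 Fairness Constraints

Each point has one of $\lambda\le n$ colors. The vector $\chi(S)\in\mathbb Z^\lambda$ counts the colors in a set $S$.

**Definition 3.** A **fairness rule** is a set of count vectors that contains $0$, is closed under addition, and has a polynomial-time membership test. A set $S$ is **fair** if $\chi(S)$ belongs to the rule.

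The standard rule is $\alpha_c|S|\le\chi_c(S)\le\beta_c|S|$ for every color $c$, where the bounds $\alpha_c,\beta_c\in[0,1]$ are part of the input. *Exact proportions* is the case $\alpha_c=\beta_c=\chi_c(V)/n$. A constant number of overlapping groups is also covered, by making each membership pattern a color. We assume that $V$ is fair, since otherwise no solution exists.

**Definition 4.** An ultrametric is **fair** if $V$ can be partitioned into fair sets, called *fairlets*, such that every non-singleton cluster is a union of fairlets. It is **strictly fair** if all its clusters, including singletons, are fair.

Fair ultrametric fitting restricts Definition 1 to fair ultrametrics. Fair hierarchical correlation clustering requires every part of every $P_i$ to be fair, which is strict fairness.

When no single point is a fair set, the first notion is that of Knittel et al. [2023], with ties between heights allowed. They require that non-singleton clusters be fair, and that a node with a leaf child have only leaf children. For exact proportions this leaf condition is no restriction, because the difference of two nested fair sets is fair. For general bounds, we show in Theorem 3 that dropping it makes the problem inapproximable.

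### 2.3 Tree Operators

**Definition 5.** A **placement** is a map $\sigma$ from $V$ to the nodes of $T$. It is fair if every $\sigma^{-1}(x)$ is fair. It defines $d_\sigma(u,v)=h(\sigma(u)\vee\sigma(v))$. We write $G_e$ for the set of points placed below $e$.

In other words, we hang each point $u$ as a new leaf under $\sigma(u)$. Hence $d_\sigma$ is an ultrametric, and each of its non-singleton clusters consists of all the points placed in some subtree. If $\sigma$ is fair, then so is $d_\sigma$.

To obtain strict fairness, we also partition each $\sigma^{-1}(x)$ into fairlets and set the distances inside each fairlet to zero. We call this **grounding**. The result is again an ultrametric, and all its clusters are unions of fairlets.

**Definition 6.** The **majority node** $m(f)$ of a nonempty set $f\subseteq V$ is the lowest node whose subtree contains more than half of $f$. **Centering** a placement moves each nonempty set $f=\sigma^{-1}(x)$ to $m(f)$.

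The nodes whose subtrees contain more than half of $f$ form the path from $m(f)$ to the root. Every component of $T-m(f)$ contains at most half of $f$.

## 3 Main Algorithm

We now state the full result. This section gives the algorithm and the reason behind each step. The proofs are in Appendix B.

**Theorem 2.** *Fix $p\in\{0\}\cup[1,\infty]$. Given an ultrametric $d$, Algorithm 1 deterministically computes a fair ultrametric $d'$. It takes time $n^{O(\lambda)}$ for any fairness rule, and time $n^{O(1)}$ for exact proportions with any $\lambda$. The output satisfies:*

1. *$\|d'-d\|_p\le\rho_p\|d^*-d\|_p$ for every fair ultrametric $d^*$. Here $\rho_1=3$, $\rho_0,\rho_\infty=O(1)$, and $\rho_p=O(p^2)$ otherwise, with absolute constants.*
2. *If $d$ is a $\gamma$-approximation for the vanilla problem, then $d'$ is a $(\gamma+\rho_p(\gamma+1))$-approximation for the fair problem.*
3. *For $p=1$, both statements also hold for strict fairness. In particular, fair hierarchical correlation clustering has ratio $4\gamma+3$.*

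The benchmark has to be the fair optimum, since the vanilla optimum is zero whenever $D$ is itself an ultrametric.

**Algorithm 1: FairFit**

*Input:* an ultrametric $d$ with tree $T$, a fairness rule, and $p$. *Output:* a fair ultrametric.

1. If $p=1$, find a fair placement $\sigma$ minimizing $\Phi$ (Section 3.1). Return $d_\sigma$, grounded if strict fairness is required.
2. Otherwise, find a fair placement of small price $\psi$ (Section 3.2). Use Lemma 6 for a general rule and Lemma 7 for exact proportions.
3. Center this placement and return its ultrametric.

### 3.1 Total Error

Once we decide how many points of each color every node receives, one placement maximizes all the overlaps $|C_e\cap G_e|$ at the same time. So we only need to search over counts.

**Lemma 1.** *On any rooted binary tree with leaves $V$, consider an objective*

$$\sum_e F_e\big(|G_e|,|C_e\cap G_e|\big)+\sum_x B_x\big(\chi(\sigma^{-1}(x))\big),$$

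*where the terms are efficiently computable, $B_x$ may be infinite, and $F_e$ is nonincreasing in its second argument. It can be minimized over fair placements in time $n^{O(\lambda)}$, and in time $n^{O(1)}$ for exact proportions.*

Let $\theta=1$ if strict fairness is required, and $\theta=0$ otherwise. For a fair placement whose sets $\sigma^{-1}(x)$ are partitioned into fairlets $f$, define

$$\Phi=\sum_e w_e\left|\binom{C_e}{2}\triangle\binom{G_e}{2}\right|+\theta\sum_f h(\sigma(f))\binom{|f|}{2}.$$

**Lemma 2.** *The function $\Phi$ can be minimized within the time bounds of Lemma 1. Let $d'$ be the ultrametric of a minimizer, grounded if $\theta=1$. For every fair $d^*$ (strictly fair if $\theta=1$),*

$$\|d'-d\|_1\le\min\Phi\le3\|d^*-d\|_1.$$

For the second inequality, we place each fairlet of $d^*$ at its majority node. At any level, $d^*$ joins all the pairs between two fairlets or none of them. The majority placement pays at most three times the cheaper of these choices. The same placement works at every level, so the loss does not grow with the depth of the tree.

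### 3.2 Other Norms

When $p\ne1$, the error is not a sum over levels. We instead measure how much each point's distances change when it moves. Give each node $x$ the row $R_x=(h(x\vee v))_{v\in V}$, and let $\Delta(x,z)=\|R_x-R_z\|_p$. The **price** $\psi(\sigma)$ is the entrywise $\ell_p$ norm of the matrix with rows $R_u-R_{\sigma(u)}$, for $u\in V$. Let $\psi^*$ be the least price of a fair placement that uses only leaves of $T$.

**Lemma 3.** *Every fair ultrametric $d^*$ satisfies $\psi^*\le8\|d^*-d\|_p$. If $\sigma'$ is the centering of a fair placement $\sigma$, then $\sigma'$ is fair and $\|d_{\sigma'}-d\|_p\le6\psi(\sigma)$.*

Centering prevents a small cluster from receiving a large number of points, whose mutual distances could then collapse. This is why the bound does not depend on the sizes of the fairlets.

It remains to minimize the price. The main case is $1<p<\infty$, which includes least squares. Here many short moves can be much cheaper than one long move, so net counts across edges do not determine the cost. We make the cost local in two steps.

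First, give an edge $e$ the *class* $\lfloor\log_2|C_e|\rfloor$. An edge has at most one child edge of its own class. The edges therefore split into maximal vertical paths of equal class, which we call **segments**. This resembles the path decompositions used to embed trees in normed spaces [Matoušek, 1999]. For a segment $s$ of class $i$, put $n_s=2^i$, and let $w_s(x,z)$ be the length of $s\cap[x,z]$. Define

$$A(x,z)=\sum_s n_s\,w_s(x,z)^p.$$

**Lemma 4.** *For $1<p<\infty$, we have $A(x,z)\le\Delta(x,z)^p\le(2p)^pA(x,z)$.*

Second, consider a directed path with edges $1,\dots,m$. A **trip** is a nonempty interval of these edges. The **profile** of a family of trips lists the number $a_j$ whose first edge is $j$ and the number $b_j$ whose last edge is $j$. It determines the *load* $k_j$, the number of trips using edge $j$. The *turnover* after edge $j<m$ is $b_j+a_{j+1}$.

Cut the path greedily into **blocks**, starting at edge $1$. The block that starts at $i$ is the longest interval $B=[i,j]$ such that the turnovers after edges $i,\dots,j-1$ sum to at most $k_i/2$. Write $k_B=k_i$, and let $\tau_B$ be the total length of $B$. The value of the profile is

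$$\mathrm{val}=\sum_Bk_B\tau_B^p.$$

A family of trips is *first-in-first-out* if it can be numbered so that first edges and last edges are both nondecreasing.

**Lemma 5.** *Let $1<p<\infty$. Every family of trips, with lengths $L_1,L_2,\dots$, satisfies $\mathrm{val}\le2\sum_rL_r^p$. If the family is first-in-first-out, then also $\sum_rL_r^p\le(50p)^p\,\mathrm{val}$.*

A dynamic program can track a block with a constant number of integers. This gives the next lemma for $1<p<\infty$. The cases $p=0$ and $p=\infty$ are simpler.

**Lemma 6.** *For any fairness rule, a fair placement of price at most $\kappa_p\psi^*$ can be found in time $n^{O(\lambda)}$. Here $\kappa_0=2$, $\kappa_\infty=3$, and $\kappa_p=200p^2$ for $1<p<\infty$.*

For exact proportions, we first ignore the colors and only require each node to receive a multiple of the smallest fair size. We then fill the chosen positions one color at a time. Böhm et al. [2020] use a similar matching step for flat clustering.

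**Lemma 7.** *For exact proportions with any number of colors and $p\neq1$, a fair placement of price at most $(\kappa_p+2)\psi^*$ can be found in time $n^{O(1)}$.*

## 4 Hardness

Theorem 2 restricts either the number of colors or the rule, and it uses the leaf condition. Neither assumption can simply be removed.

**Theorem 3.** *Fix $\epsilon>0$.*

1. *With arbitrarily many colors and only upper bounds $\beta_c$, fair correlation clustering and fair $\ell_1$ ultrametric fitting are NP-hard to approximate within $n^{1/5-\epsilon}$.*
2. *Suppose we only require every non-singleton cluster to be fair. Then $\ell_1$ ultrametric fitting is NP-hard to approximate within $n^{1-\epsilon}$, even with two colors.*

*Both statements hold on instances whose vanilla optimum is zero.*

In the first reduction, the bounds let a large cluster absorb only one particular triple of extra points. In the second, small tight clusters must be moved whole to repair large ones, which encodes a packing problem.

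## References

- S. Ahmadi, S. Galhotra, B. Saha, R. Schwartz. Fair correlation clustering. arXiv:2002.03508, 2020.
- S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Fair correlation clustering. AISTATS, 2020a.
- S. Ahmadian, A. Epasto, M. Knittel, R. Kumar, M. Mahdian, B. Moseley, P. Pham, S. Vassilvitskii, Y. Wang. Fair hierarchical clustering. NeurIPS, 2020b.
- S. Ahmadian, M. Negahbani. Improved approximation for fair correlation clustering. AISTATS, 2023.
- N. Ailon, M. Charikar. Fitting tree metrics: Hierarchical clustering and phylogeny. SIAM J. Comput., 2011.
- H.-C. An, M.-J. Kao, C. Lee, M.-T. Lee. Handling LP-rounding for hierarchical clustering and fitting distances by ultrametrics. arXiv:2504.06700, 2025.
- A. Backurs, P. Indyk, K. Onak, B. Schieber, A. Vakilian, T. Wagner. Scalable fair clustering. ICML, 2019.
- M. Böhm, A. Fazzone, S. Leonardi, C. Schwiegelshohn. Fair clustering with multiple colors. arXiv:2002.07892, 2020.
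- D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen, R. Nobahari. Towards fair representation: Clustering and consensus. COLT, 2025.
- D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Generalizing fair clustering to multiple groups: Algorithms and applications. AAAI, 2026.
- M. Charikar, R. Gao. Improved approximations for ultrametric violation distance. SODA, 2024.
- K. Chatterjee. Creating robust and fair graph structures for connectivity and clustering. arXiv:2605.20897, 2026.
- F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS, 2017.
- V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. FOCS, 2021.
- Z. Dai, Y. Makarychev, A. Vakilian. Fair representation clustering with several protected classes. FAccT, 2022.
- M. Farach, S. Kannan, T. Warnow. A robust model for finding optimal evolutionary trees. Algorithmica, 1995.
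- M. Garey, D. Johnson. *Computers and Intractability.* Freeman, 1979.
- G. H. Hardy, J. E. Littlewood. A maximal theorem with function-theoretic applications. Acta Math., 1930.
- J. Hartigan. Representation of similarity matrices by trees. JASA, 1967.
- M. Knittel, M. Springer, J. Dickerson, M. Hajiaghayi. Generalized reductions: Making any hierarchical clustering fair and balanced with low cost. ICML, 2023.
- B. Maity, S. Das. Individual fairness in hierarchical clustering. arXiv:2608.25586, 2026.
- J. Matoušek. On embedding trees into uniformly convex Banach spaces. Israel J. Math., 1999.
- A. Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.

## A Limitations

Our results are worst-case guarantees, and we report no experiments. The constants are not optimized, and the dynamic program for $1<p<\infty$ has a large polynomial running time. We treat $p$-th powers as unit-cost operations. Computing them within a factor of two affects only the constants.

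For $1<p<\infty$, the loss due to fairness is constant for fixed $p$, but the overall ratio still includes that of the vanilla algorithm. We do not know whether the factor $O(p^2)$ can be made independent of $p$. Our theorems also do not settle the case of one common upper bound on arbitrarily many colors.

## B Proofs

### Proof of Lemma 1

Fix fair vectors $q_x$, one for each node, that sum to $\chi(V)$. Let $y_e$ be the sum of $q_x$ over the nodes below $e$. Every placement with $\chi(\sigma^{-1}(x))=q_x$ for all $x$ has $|G_e|=\|y_e\|_1$ and

$$|C_e\cap G_e|\le\sum_c\min(\chi_c(C_e),y_{e,c}).$$

One placement attains equality for every $e$. For each color $c$, create $q_{x,c}$ slots at each node $x$. Process the nodes bottom-up. At each node, match as many of the unmatched points and slots of color $c$ in its subtree as possible. After this step, the number of matches inside the subtree is the smaller of its point count and its slot count, as required.

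The objective thus becomes a sum of functions of the individual vectors $y_e$ and $q_x$. All of these vectors are fair and coordinatewise at most $\chi(V)$. There are at most $(n+1)^\lambda$ such vectors. For exact proportions there are at most $n+1$, since they are multiples of one vector.

For each node and each such vector $y$, compute the least cost of its subtree when the subtree receives the counts $y$. To do so, try all ways of dividing $y$ among the node and its children's subtrees. The entry for $\chi(V)$ at the root is the optimum. ∎

### Proof of Lemma 2

*Minimization.* The term of edge $e$ is

$$w_e\left[\binom{|C_e|}2+\binom{|G_e|}2-2\binom{|C_e\cap G_e|}2\right],$$

which has the form required by Lemma 1. Let $B_x(q)$ be $\theta h(x)$ times the minimum of $\sum_i\binom{\|q_i\|_1}{2}$ over decompositions of $q$ into fair vectors $q_i$. A knapsack recurrence over the fair vectors computes this minimum. Lemma 1 now applies.

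*First inequality.* Let $H$ be the height of the root. For $u\neq v$,

$$d(u,v)=H-\sum_ew_e\mathbf 1[u,v\in C_e],\qquad d_\sigma(u,v)=H-\sum_ew_e\mathbf 1[u,v\in G_e].$$

So the first sum in $\Phi$ bounds $\|d_\sigma-d\|_1$. Grounding changes the distances by a total equal to the second sum.

*Second inequality.* Take the fairlets of $d^*$. If $\theta=1$, take them to be its clusters at level zero. Place each fairlet $f$ at $m(f)$.

Fix $t\in[0,H)$. Call an edge *active* if its lower end has height at most $t$ and its upper end has height above $t$. Leaf edges have length zero, so the sets $C_e$ of the active edges are exactly the non-singleton clusters of $d$ at level $t$. Say that such a cluster *owns* $f$ if it contains more than half of $f$. For active $e$, the set $G_e$ is the union of the fairlets owned by $C_e$. Also, $h(m(f))>t$ exactly when $f$ has no owner. Hence $\Phi=\int_0^H\Phi_t\,dt$, where

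$$\Phi_t=\sum_{e\text{ active}}\left|\binom{C_e}2\triangle\binom{G_e}2\right|+\theta\sum_{f\text{ unowned}}\binom{|f|}2.$$

Fix fairlets $f$ and $g$, possibly equal. Consider the pairs between them, or the pairs inside $f$ if $f=g$. Suppose $d$ joins $s$ of these pairs at level $t$ and separates $r$. The ultrametric $d^*$ joins all of them or none, so it disagrees with $d$ on at least $\min(r,s)$. If $\theta=1$ and $f=g$, it joins all of them and disagrees on exactly $r$. We show that these pairs contribute to $\Phi_t$ at most three times the number of disagreements.

**Case 1: one cluster $C$ owns both $f$ and $g$.** Let $s_1$ count the pairs inside $C$, and put $s_2=s-s_1$. The edge of $C$ contributes $r+s_2$, and the other active edges contribute $s_2$ in total. We claim that

$$s_1\ge(r+s)/4\qquad\text{and}\qquad 2s_2\le r.$$

Put $a=|f\cap C|$ and $a'=|f\setminus C|$, so $a>a'$. Define $b>b'$ likewise for $g$.

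- If $f\ne g$, then $s_1=ab\ge|f||g|/4$ and $2s_2\le2a'b'\le ab'+a'b\le r$.
- If $f=g$, then $|f|\le2a-1$ gives $\binom{|f|}2\le4\binom a2$. Also $2s_2\le(a')^2\le aa'\le r$.

By the claim, the contribution $r+2s_2$ is at most $2r$, and it is also at most $3s_1+s_2\le3s$.

**Case 2: no cluster owns both.** We first check that $s\le r$.

- Suppose $f\neq g$ and one of them, say $f$, is unowned. If $|f|=1$, its point is a singleton at level $t$, so $s=0$. Otherwise every cluster contains at most half of $f$, so each point of $g$ is joined to at most half of $f$.
- Suppose $f$ and $g$ have different owners. The owner of $f$ contains a fraction $x>1/2$ of $f$ and a fraction $y<1/2$ of $g$. Then $s/(r+s)\le xy+(1-x)(1-y)\le1/2$.
- Suppose $f=g$ and $|f|\ge2$. Each point is joined to at most $|f|/2-1$ of the other $|f|-1$ points.

If $\theta=1$ and $f=g$, the contribution is $s+(r+s)\le3r$. Otherwise it is $s=\min(r,s)$.

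Sum over all choices of $\{f,g\}$, integrate over $t$, and apply (1). ∎

### Proof of Lemma 3

For any nodes $x,y,z$,

$$|h(y\vee x)-h(y\vee z)|=\sum_{e\in[x,z]}w_e\mathbf 1[y\text{ is below }e].\tag{2}$$

Indeed, $h(y\vee x)$ is the root height minus the length of the edges above both $y$ and $x$. The edges of $[x,z]$ that are above $y$ all lie on the same side of $x\vee z$, which gives (2). In particular, $\Delta$ does not increase when we pass to a subpath.

*The bound on $\psi^*$.* Define rows $R^*_u$ by $R^*_u(v)=d^*(u,v)$ for $v\ne u$, and $R^*_u(u)=\min_{v\neq u}d^*(u,v)$. Two points in the same fairlet of $d^*$ lie in the same non-singleton clusters, so their rows are identical.

The diagonal entry of $R_u-R_u^*$ is a difference of two minima. Its absolute value is therefore at most that of some other entry in the row. Each pair appears twice off the diagonal, so the matrix with rows $R_u-R_u^*$ has norm at most $4\|d-d^*\|_p$.

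Place each fairlet at the member $v$ that minimizes $\|R_v-R_v^*\|_p$. Every member $u$ then has $\Delta(u,v)\le2\|R_u-R_u^*\|_p$. Thus $\psi^*\le8\|d-d^*\|_p$.

*Centering at most doubles the price.* Disjoint unions of fair sets are fair, so $\sigma'$ is fair. Let $f=\sigma^{-1}(z)$ be nonempty with $z\ne m(f)$. Let $f'$ be the part of $f$ in the component of $T-m(f)$ that contains $z$. Since $|f'|\le|f|/2$, there is an injection $u\mapsto u'$ from $f'$ to $f\setminus f'$.

For $u\in f\setminus f'$, the node $m(f)$ lies on $[u,z]$, so $\Delta(u,m(f))\le\Delta(u,z)$. For $u\in f'$,

$$\Delta(u,m(f))\le\Delta(u,z)+\Delta(m(f),z)\le\Delta(u,z)+\Delta(u',z).$$

The triangle inequality gives $\psi(\sigma')\le2\psi(\sigma)$.

*From price to error.* Put $g_v(y)=|h(y\vee v)-h(y\vee\sigma'(v))|$. Then

$$|d_{\sigma'}(u,v)-d(u,v)|\le|R_u(v)-R_{\sigma'(u)}(v)|+g_v(\sigma'(u)).$$

The first terms form a matrix of norm $\psi(\sigma')$. By (2), $g_v$ does not decrease as we descend the tree. More than half of each set $f$ lies in the subtree of $m(f)$, and those points satisfy $g_v(u)\ge g_v(m(f))$. Therefore

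$$\|(g_v(\sigma'(u)))_{u\in V}\|_p\le2\|(g_v(u))_{u\in V}\|_p=2\Delta(v,\sigma'(v)).$$

The second terms thus form a matrix of norm at most $2\psi(\sigma')$. Altogether, $\|d_{\sigma'}-d\|_p\le3\psi(\sigma')\le6\psi(\sigma)$. ∎

### Proof of Lemma 4

Split $[x,z]$ at $x\vee z$. The two halves use different segments, and by (2) they affect disjoint coordinates. Both $A$ and $\Delta^p$ therefore add over the halves, so we may assume the path is vertical.

Let $\tau_i$ be the length of the path in class $i$, so that $A=\sum_i2^i\tau_i^p$. By (2), $|R_x-R_z|=\sum_ig_i$, where $g_i\ge0$ collects the edges of class $i$. If this class occurs, then $g_i$ equals $\tau_i$ on at least $2^i$ points. Hence $\Delta^p\ge\sum_i\|g_i\|_p^p\ge A$.

The sets $C_e$ on the path are nested, so we can order $V$ to make each of them a prefix. A point whose rank is in $[2^j,2^{j+1})$ lies only below path edges of class at least $j$. By Minkowski's inequality,

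$$\Delta\le\Big(\sum_{j\ge0}2^j\Big(\sum_{t\ge0}\tau_{j+t}\Big)^p\Big)^{1/p}\le\sum_{t\ge0}2^{-t/p}A^{1/p}\le2p\,A^{1/p}.$$

The last step uses $1-2^{-1/p}\ge1/(2p)$. ∎

### Proof of Lemma 5

At least $k_B/2$ trips cover the whole of block $B$. For each trip, $L_r^p$ is at least the sum of $\tau_B^p$ over the blocks it covers. This proves the first claim.

For the second claim, number the trips in first-in-first-out order. A block with $k_B=0$ meets no trip, so we ignore it. For any other block $B=[i,j]$, define two sets.

- $I_B$ consists of the trips that meet $B$, together with the first $\min(k_B,a_{j+1})$ trips that start at edge $j+1$ (none if $j=m$). It is an interval of indices, and $|I_B|\le5k_B/2$.
- $E_B$ consists of the trips in $I_B$ whose last edge is in $[i,j]$ or whose first edge is in $[i+1,j+1]$. Each trip belongs to at most two of the sets $E_B$.

We have $|E_B|\ge k_B/4$. This is immediate if $j=m$ or $a_{j+1}\ge k_B$. Otherwise, $E_B$ contains every trip counted in the turnovers after edges $i,\dots,j$. By maximality of $B$, these turnovers sum to more than $k_B/2$, and they count each trip at most twice. In particular, $|I_B|\le10|E_B|$.

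We finish with a standard duality argument from harmonic analysis. Let $q=p/(p-1)$. For a nonnegative sequence $\varphi$, let $M\varphi(r)$ be its largest average over an index interval containing $r$. The maximal theorem of Hardy and Littlewood [1930] bounds the $\ell_q$ norm of the largest averages over intervals ending at $r$ by $\frac q{q-1}\|\varphi\|_q$. Applying it in both directions gives $\|M\varphi\|_q\le2p\|\varphi\|_q$. If $\|\varphi\|_q=1$, then by Hölder's inequality,

$$\begin{aligned}
\sum_rL_r\varphi(r)&\le\sum_B\tau_B\sum_{r\in I_B}\varphi(r)\le10\sum_B\sum_{r\in E_B}\tau_B\,M\varphi(r)\\
&\le10\Big(\sum_B|E_B|\tau_B^p\Big)^{1/p}2^{1/q}\|M\varphi\|_q\le50p\,\mathrm{val}^{1/p}.
\end{aligned}$$

Taking the supremum over $\varphi$ proves the claim. ∎

### Proof of Lemma 6

**The case $1<p<\infty$.** Under a placement, think of each point $u$ as traveling along $[u,\sigma(u)]$. We summarize this traffic by a *plan*.

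A plan has a table at each node $x$. For each color, the table gives a number in $\{0,\dots,n\}$ for each pair of an entrance and an exit. An entrance is a neighbor of $x$ or "start." An exit is a neighbor of $x$ or "stop." The entrance and exit may not be the same neighbor. We require:

1. For each color and adjacent nodes $x,y$, the number leaving $x$ toward $y$ equals the number entering $y$ from $x$.
2. Each leaf has exactly one start, of its own color, and other nodes have none.
3. The vector of stops at each node is fair.

A *lane* is a choice of a segment, a direction and a color. A plan determines the profile of every lane, because it gives the load of each edge and the number continuing from each edge to the next. The value of the plan is the sum over all lanes of $n_s\cdot\mathrm{val}$, where $s$ is the lane's segment. By Lemmas 4 and 5, the plan of a placement attaining $\psi^*$ has value at most $2(\psi^*)^p$.

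*Finding the best plan.* For each color and direction, label each edge with four items: its load, the first edge of its block, the load of that first edge, and the turnover since that edge. Label each node with its table. Every label consists of $O(\lambda)$ items, each with $O(n)$ possible values.

Requirements 1–3 and the greedy rule for blocks can be checked from the labels of one node and its at most three edges. The value of a block can be charged to the node where it ends, using the same labels. Dynamic programming over $T$ therefore finds a plan of minimum value in time $n^{O(\lambda)}$.

*Carrying out the plan.* Order the directed edges so that $(x,y)$ precedes $(y,z)$ whenever $z\neq x$. This is possible because $T$ is a tree. Start each point as its leaf's table prescribes, and process the directed edges in order.

The points arriving along an edge are distributed among the exits in the numbers given by the table. Within each lane, number the points in order of entry, and always let those with the smallest numbers leave first. Make all other choices arbitrarily. By induction along the order, the actual counts agree with the plan. The resulting placement $\sigma$ is therefore fair.

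No point reverses along an edge. Each point thus follows a simple path and makes at most one trip in each segment. The trips of each lane are first-in-first-out. By Lemmas 4 and 5,

$$\psi(\sigma)^p\le(2p)^p\sum_uA(u,\sigma(u))\le(2p)^p(50p)^p\cdot2(\psi^*)^p.$$

So $\psi(\sigma)\le200p^2\psi^*$.

**The case $p=\infty$.** By (2), $\Delta(x,z)$ is the length of the longer vertical half of $[x,z]$. Try each of the $O(n^2)$ values $r$ of $\Delta$ in increasing order.

For $r>0$, give an edge whose ends have heights $h_1\le h_2$ the toll $\lfloor h_2/r\rfloor-\lfloor h_1/r\rfloor$. For $r=0$, give toll $3$ to edges of positive length and toll $0$ to the others. A path with $\Delta\le r$ has total toll at most $2$. A path with total toll at most $2$ has $\Delta\le3r$.

Refine the tables by recording the toll paid so far, which must lie in $\{0,1,2\}$. The same kind of dynamic program decides whether a plan exists, and any such plan can be carried out as above. A plan exists for $r=\psi^*$, so the first success has price at most $3\psi^*$.

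**The case $p=0$.** For leaves $u,v$, let $b(u,v)$ be the largest $|C_e|$ over the edges of positive length in $[u,v]$, or zero if there are none. By (2), $b\le\Delta\le2b$. Since $[u,w]\subseteq[u,v]\cup[v,w]$, the function $b$ is an ultrametric. It is therefore the path distance in a rooted binary tree $T'$ with leaves $V$ and edge lengths $w'_e\ge0$.

For a placement into the leaves, $\sum_ub(u,\sigma(u))=\sum_{e\in T'}w'_e|C_e\triangle G_e|$, with $C_e$ and $G_e$ taken in $T'$. Lemma 1 minimizes this sum, using the terms $B_x$ to forbid internal nodes. The result has price at most $2\psi^*$. ∎

### Proof of Lemma 7

Let $b$ be $\chi(V)$ divided by the greatest common divisor of its entries, and put $P=\|b\|_1$. The fair vectors are the multiples of $b$.

Apply Lemma 6 with one color and the rule "the size is divisible by $P$." Every fair placement obeys this rule, so we obtain a placement $\sigma_0$ with $\psi(\sigma_0)\le\kappa_p\psi^*$. For each color $c$, assign its points so that each node $x$ receives exactly $|\sigma_0^{-1}(x)|\,b_c/P$ of them, at the least price. This is a transportation problem, with a bottleneck objective if $p=\infty$. The combined placement is fair.

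To bound its price, let $\sigma^*$ attain $\psi^*$. For a point $u$, choose $u'$ uniformly among the points with $\sigma^*(u')=\sigma^*(u)$, and send $u$ to $\sigma_0(u')$. Color $c$ makes up a $b_c/P$ fraction of each nonempty set $(\sigma^*)^{-1}(z)$. So the expected number of points of color $c$ sent to $x$ is exactly the required number, and these probabilities form a feasible fractional assignment. Moreover,

$$\Delta(u,\sigma_0(u'))\le\Delta(u,\sigma^*(u))+\Delta(u',\sigma^*(u'))+\Delta(u',\sigma_0(u')).$$

If $u$ is uniform in $V$, then so is $u'$. Minkowski's inequality, with exponent one when $p=0$, bounds the fractional price by $2\psi^*+\psi(\sigma_0)$. Transportation polytopes are integral, so the optimal assignment is no worse. ∎

### Proof of Theorem 2

For $p=1$, Lemma 2 gives the first statement, under either notion of fairness. For other $p$, Lemmas 3, 6 and 7 give it with $\rho_p=48(\kappa_p+2)$. The running times come from the same lemmas.

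Now let $d^*$ be an optimal fair fit to $D$. The vanilla optimum is no larger than the fair one, so $\|D-d\|_p\le\gamma\|D-d^*\|_p$. Hence

$$\|D-d'\|_p\le\|D-d\|_p+\rho_p\|d-d^*\|_p\le\big(\gamma+\rho_p(\gamma+1)\big)\|D-d^*\|_p.$$

For hierarchical correlation clustering, every value of $d'$ is zero or a value of $d$. So $d'$ again encodes $L$ nested partitions, and grounding makes all their parts fair. Any two solutions satisfy

$$|\mathrm{cost}(d_1)-\mathrm{cost}(d_2)|\le\|d_1-d_2\|_1\le\mathrm{cost}(d_1)+\mathrm{cost}(d_2),$$

so the same calculation gives the ratio $4\gamma+3$. ∎

### Proof of Theorem 3

Both reductions use the following observation.

**Claim.** *Let $C_1,\dots,C_m$ be parts of a reference partition, each of size at least $s$, and let $Z\le s$. Suppose another partition disagrees with the reference on fewer than $sZ/8$ pairs. Then it has distinct parts $K_1,\dots,K_m$ with $\sum_i|C_i\setminus K_i|<Z/2$.*

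Let $K_i$ be a part with the largest intersection with $C_i$. Each point of $C_i\setminus K_i$ is separated from at least $s/2$ points of $C_i$. There are therefore at least $\frac s4\sum_i|C_i\setminus K_i|$ disagreements, which gives the bound. If $K_i=K_j$ for some $i\ne j$, there would be at least $s^2/4$ disagreements. This proves the claim.

**Part 1.** We reduce from Exact Cover by 3-Sets, which is NP-complete [Garey and Johnson, 1979]. The input is a universe $U$ of $3q$ elements and triples $S_1,\dots,S_m$. The question is whether $q$ of the triples cover $U$.

Let $Q$ be a sufficiently large fixed power of $2mq$. Choose distinct primes $r_c\in[Q,2Q]$ for $c\in U\cup\{0\}$. For each $i$, choose $s_i\in[Q^5,17Q^5]$ such that:

- $r_0$ divides $s_i$;
- $r_c$ divides $s_i+3$ for each $c\in S_i$;
- for $c\in U\setminus S_i$, no multiple of $r_c$ lies in $(s_i,s_i+3q]$.

Such a number exists. By the Chinese remainder theorem, the first two conditions define an arithmetic progression with difference at most $16Q^4$. Its first $Q$ terms from $Q^5$ onward are distinct modulo each remaining prime. The third condition excludes at most $9q^2<Q$ of them.

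Create a set $C_i$ of $s_i$ points. It has $\lfloor s_i/r_c\rfloor$ points of each color $c\in U\cup\{0\}$, and its other points have a filler color. Add one extra point of each color in $U$. Set $\beta_c=1/r_c$, and give the filler the upper bound $1-1/(4Q)$.

The reference partition consists of the sets $C_i$ and the extra singletons. For correlation clustering, the edges are the pairs that it joins. For ultrametric fitting, $D$ is $1$ on these pairs and $2$ elsewhere.

Suppose an exact cover exists. For each chosen triple $S_i$, add its three extra points to $C_i$. Each color $c\in S_i$ then has $(s_i+3)/r_c$ points there, and the other non-filler bounds still hold. Color $0$ makes up at least a $1/(4Q)$ fraction of every cluster, so the filler bound holds too. This solution is fair and costs at most $54qQ^5$ in either problem. In particular, if $V$ is not fair, the reduction can answer "no" at once.

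Conversely, suppose a fair solution costs less than $Q^6/8$. Then we have a partition with fewer than $Q^6/8$ disagreements. For ultrametric fitting, it is given by (1) at some level in $[1,2)$. Apply the claim with $s=Q^5$ and $Z=Q$. Fewer than $Q/2+3q<Q$ points lie outside $\bigcup_i(C_i\cap K_i)$.

The sets $K_i$ are fair. The remainder $V\setminus\bigcup_iK_i$ is a disjoint union of fair sets, so it is fair as well. It has fewer than $Q$ points and therefore contains only filler.

Since $|K_i|<s_i+r_0$, the set $K_i$ holds at most $s_i/r_0$ points of color $0$, and fewer if $|K_i|<s_i$. There are $\sum_is_i/r_0$ such points in all, so $|K_i|\ge s_i$ for every $i$. The increases $|K_i|-s_i$ sum to at most $3q$.

Each color $c\in U$ has $1+\sum_i\lfloor s_i/r_c\rfloor$ points. So some interval $(s_i,|K_i|]$ contains a multiple of $r_c$. This forces $c\in S_i$ and $|K_i|\ge s_i+3$. At most $q$ indices have an increase of at least $3$, and their triples cover $U$.

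The gap is $Q/(432q)$, and $n\le18mQ^5$. Choosing the power that defines $Q$ large enough makes the gap exceed $n^{1/5-\epsilon}$.

**Part 2.** We reduce from 3-Partition, which is NP-complete even with numbers written in unary [Garey and Johnson, 1979]. The input is a list of integers $a_1,\dots,a_{3k}\in(B/4,B/2)$ with sum $kB$. The question is whether they split into $k$ groups of sum $B$.

Let $M$ be a large fixed power of $2kB$, and put $N=BM$. Create blue sets $A_j$ of size $a_j$ and red sets $C_1,\dots,C_k$ of size $N$. Thus $n=kB(M+1)$. A set is fair if at least a $1/(M+1)$ fraction of it is blue. With $H=n^2$, let $D$ be $0$ inside each $A_j$, $H$ inside each $C_i$, and $H+1$ elsewhere. This is an ultrametric.

If a 3-partition exists, attach the blue sets of the $i$-th group to $C_i$ at height $H$. All non-singleton clusters are fair, and the cost is at most $k(BN+B^2)\le2kBN$.

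Conversely, suppose a solution costs less than $MN/8$. This is less than $H$, so each $A_j$ lies within one cluster at every level in $[H,H+1)$. By (1), one of these levels has fewer than $MN/8$ disagreements with $D$. Apply the claim with $s=N$ and $Z=M$. It gives $k$ distinct clusters, each with more than $M(B-1)$ red points. Each of them needs at least $B$ blue points, so each has exactly $B$. The blue sets are intact, so we obtain a 3-partition.

The gap is $M/(16kB)$, which exceeds $n^{1-\epsilon}$ when the power that defines $M$ is large enough. ∎
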